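\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Retr}{Retr}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{A Riemannian dimension-reduced second order method with polynomial smoothed complexity and logarithmic dependence on the accuracy}
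\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang, Toh, Xiao and Ye proved that their Riemannian dimension-reduced second order method (RDRSOM) finds an $\epsilon$-stationary point in $\cO(\epsilon^{-3/2})$ iterations under a restrictive condition on the subspaces, and in $\cO(\epsilon^{-2})$ iterations without it. The exponent $3/2$ is optimal in the worst case. We show that this barrier disappears when an arbitrary nonconvex objective with Lipschitz Hessian carries a random linear perturbation of size $\rho$. With a random homotopy added, RDRSOM needs $\cO(\rho^{-3}+\log\log(1/\epsilon))$ iterations under the subspace condition. With two-dimensional subspaces and no such condition, it needs $\cO(\rho^{-4}+\rho^{-1}\log(1/\epsilon))$ iterations. The constants are polynomial in the dimension and in the inverse failure probability, the algorithm does not see the perturbation, and the output is close to a nondegenerate local minimizer. We apply the result to sensor network localization with noisy measurements.
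\end{abstract}

\section{Introduction}
\subsection{Riemannian optimization}
We study the problem
\begin{equation}\label{prob}
\min\{f(x):\ x\in\M\},
\end{equation}
where $\M$ is an $n$-dimensional Riemannian submanifold of a Euclidean space and $f$ is smooth and possibly nonconvex. Low-rank semidefinite programs, electronic structure models and localization problems all have this form; see \cite{AMS,Boumal} for background. The goal is a point with $\|\grad f(x)\|<\epsilon$.

Cubic regularization finds such a point in $\cO(\epsilon^{-3/2})$ iterations \cite{ABBC,NP}, but it solves a subproblem on the whole tangent space. Building on the Euclidean DRSOM of Zhang et al.\ \cite{DRSOM}, Tang, Toh, Xiao and Ye \cite{TTXY} restricted the subproblem to a subspace $\V_k$ containing $g_k=\grad f(x_k)$. With $H_k=\Hess f(x_k)$, their method RDRSOM is
\begin{equation}\label{rdrsom}
d_k\in\arg\min_{d\in\V_k}\Big\{\ip{g_k,d}+\frac12\ip{H_kd,d}+\frac{\gamma_k}{6}\|d\|^3\Big\},\qquad x_{k+1}=\Retr_{x_k}(d_k).
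\end{equation}
Their main theorem retains the bound $\cO(\epsilon^{-3/2})$ under the \emph{subspace condition}
\begin{equation}\label{SC}
\|H_kd_k-\Proj_{\V_k}(H_kd_k)\|\le\frac M2\|d_k\|^2 .
\end{equation}
The plane spanned by the gradient and the previous step need not satisfy \eqref{SC}. For that choice they prove $\cO(\epsilon^{-2})$. Leggio and Scuppa \cite{LS} obtain the latter rate for a related momentum method under milder assumptions.

The worst-case complexity for Lipschitz Hessians is now well understood. No second order method beats $\epsilon^{-3/2}$ \cite{CDHS}, even in logarithmic dimension \cite{Wu}. Gradient methods attain $\widetilde\cO(\epsilon^{-7/4})$ on manifolds \cite{CB} and $\cO(\min\{n^{1/3}\epsilon^{-3/2},\epsilon^{-7/4}\})$ in $\R^n$ \cite{ABSZ,LL,MP}, with lower bounds in \cite{Wu,Zhou}. Derivatives of order $p$ give $\cO(\epsilon^{-(p+1)/p})$ \cite{GL}. All of these bounds are powers of $1/\epsilon$.

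Logarithmic bounds are known under assumptions on the landscape, such as a quantitative strict saddle property \cite{GR}. By Sard's theorem, almost every linear perturbation of $f$ is a Morse function. However, there can be exponentially many critical points, and the volume estimates that control all of them lose factors exponential in $n$. Smoothed analyses of low-rank semidefinite programs \cite{CM,PJB} show that approximate second order points are nearly optimal, but the resulting running times are still powers of $1/\epsilon$.

In this work, we improve both bounds of \cite{TTXY} in the smoothed model of Spielman and Teng \cite{ST}. In the simplest case $\M\subset\R^m$ is compact and
\[
f(x)=f_0(x)+\ip{a,x},\qquad a\sim N(0,\rho^2I_m),
\]
where $f_0$ is arbitrary and the algorithm has access only to $f$. For a failure probability $\delta$, we show that $\epsilon$ can be replaced by $\max\{\epsilon,\eta\}$, where $\eta\asymp\delta^4\rho^2/m^3$, at the cost of a factor $1/\delta$ and an additive logarithmic term. With the regularity constants and $\delta$ fixed, the bounds for $\epsilon\le\eta$ are as follows.
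\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Subspaces & Bound in \cite{TTXY} & This paper\\ \hline
satisfying \eqref{SC} & $\epsilon^{-3/2}$ & $m^{9/2}\rho^{-3}+\log\log(1/\epsilon)$ \ (Theorem~\ref{main})\\
two-dimensional & $\epsilon^{-2}$ & $m^{6}\rho^{-4}+m^{3/2}\rho^{-1}\log(1/\epsilon)$ \ (Theorem~\ref{practical})\\ \hline
\end{tabular}
\end{center}
When $\epsilon>\eta$, and in particular when $\rho=0$, our algorithm and rates reduce to those of \cite{TTXY}. To our knowledge, these are the first smoothed bounds for general smooth nonconvex objectives that are polynomial in the dimension, in $1/\rho$ and in $\log(1/\epsilon)$.

The method moves the linear term along a random walk that ends at the given objective. At a point of small or negative curvature, one step of the walk creates a slope from which RDRSOM gains a definite decrease. The walk returns much less than this on average, so most of the time the iterate is near a well-conditioned local minimizer. Thus we control only the critical point that the algorithm reaches.

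This argument has several antecedents. Random homotopies, analyzed by averaging a condition number along the path, are central to the work of Beltr\'an and Pardo \cite{BP} and of B\"urgisser and Cucker \cite{BC} on polynomial systems. Beier and V\"ocking \cite{BV} use random linear terms to isolate a \emph{global} optimum. Random-walk perturbations appear in online learning \cite{DLN}.

\subsection{Sensor network localization}
The main application in \cite{TTXY} is to recover sensor positions $R_i$ from measured distances by solving
\begin{equation}\label{SNL}
\min\Big\{\frac12\sum_{(i,j)\in\mathcal N}\big(\|R_i-R_j\|^2-z_{ij}\big)^2-\nu\sum_{i,j}\|R_i-R_j\|^2:\ \|R_i-p_k\|=d_{ik},\ (i,k)\in\mathcal G\Big\}.
\end{equation}
Here the $p_k$ are anchors, the $z_{ij}$ are measured squared distances, and $\nu\ge0$. The feasible set is shown in \cite{TTXY} to be a manifold. The measurements are noisy, and up to a constant they enter the objective linearly. To use this noise, we allow perturbations that are linear in a known map $\Phi(x)$, rather than only in $x$.

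\subsection{Organization}
Section~\ref{sec2} presents the algorithm and proves its complexity with and without \eqref{SC}. It ends with a shorter result on the unmodified method without noise. Section~\ref{sec3} treats \eqref{SNL}, and Section~\ref{sec4} concludes.

\subsection{Notations}
We write $[T]=\{1,\dots,T\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\dist$ is the Riemannian distance, and $\Proj_\V$ is the orthogonal projection onto $\V$. The smallest eigenvalue of $\Hess F(x)$ is denoted by $\mu_F(x)$.

\section{Smoothed complexity of RDRSOM}\label{sec2}
\subsection{Preliminaries}
Let $\M$ be complete and connected, with $n\ge1$. Let $\Retr$ be a retraction satisfying $\dist(x,\Retr_x(d))\le\kappa\|d\|$ for some $\kappa\ge1$. The exponential map has $\kappa=1$.

Let $\Phi:\M\to\R^m$ be a known $C^2$ map with $|\Phi_i(x)|\le D$ for all $i$ and $x$. For a fixed $C^2$ function $f_0$, put
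\[
f_c=f_0+\ip{c,\Phi},\qquad c\in\R^m .
\]
The objective is $f=f_a$ for a random vector $a$. Neither $f_0$ nor $a$ is given to the algorithm. We say that $a$ is \emph{$\rho$-diffuse} if
\begin{equation}\label{diffuse}
\PP(a+u\in A)\le\PP(a\in A)+\|u\|/\rho\qquad\text{for all $u\in\R^m$ and Borel sets $A$}.
\end{equation}
Examples are $N(\bar a,\rho^2I_m)$ and the uniform law on a cube of side $\rho\sqrt m$. Adding an independent vector preserves \eqref{diffuse}. By convention every vector is $0$-diffuse.

A point $x$ is \emph{exposed} if
\[
\|\mathrm D\Phi(x)[v]\|\ge\|v\|\qquad\text{for all }v\in\T_x\M .
\]
Every point is exposed in the two basic models: $\Phi(x)=x$ on a compact manifold, and $\Phi(x)=(\cos x_i,\sin x_i)_i$ on an arbitrary submanifold.

Fix constants $0<M\le C$ and $\Delta>0$. A $C^2$ function $F$ is \emph{regular} if $F(x_0)-\inf F\le\Delta$ and, for all $x,y\in\M$ and $d\in\T_x\M$, with $g=\grad F(x)$ and $H=\Hess F(x)$,
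\begin{align}
F(\Retr_x(d))&\le F(x)+\ip{g,d}+\tfrac12\ip{Hd,d}+\tfrac M6\|d\|^3,\label{R1}\\
\|\grad F(\Retr_x(d))\|&\le\|g+Hd\|+\tfrac M2\|d\|^2,\label{R2}\\
|\mu_F(x)-\mu_F(y)|&\le\tfrac M\kappa\dist(x,y).\label{R3}
\end{align}
Conditions \eqref{R1} and \eqref{R2} are one-sided forms of the two smoothness conditions of \cite{TTXY}, imposed here at all points. Condition \eqref{R3} follows from Lipschitz continuity of the Hessian. On a compact manifold with a smooth second order retraction, every bounded set of $C^3$ functions is regular for suitable $M$ and $\Delta$, by Taylor's theorem.

\subsection{RDRSOM with a random homotopy}
A \emph{cubic step} for $F$ at $x$ in a subspace $\V\subset\T_x\M$ is the update \eqref{rdrsom} for $F$, with some $\gamma\in[M,C]$. We call it an \emph{RDRSOM step} if $\grad F(x)\in\V$. The subspaces, the parameters $\gamma$ and the choice among minimizers may follow any measurable rule that depends only on the objectives and iterates met so far.

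Given $\rho\ge0$ and $\delta\in(0,1)$, define
\begin{equation}\label{par1}
\lambda=\min\Big\{CD,\ \frac{\delta^2\rho}{1024\,m^{3/2}D}\Big\},\qquad \eta=\frac{\lambda^2}{16C}.
\end{equation}
When $\rho>0$, define also
\begin{equation}\label{par2}
G=\frac{\lambda^3}{2C^2},\quad \beta=\frac{4\lambda^2}{C},\quad s=\frac{\delta\rho}{4\sqrt m},\quad Q=\Big\lceil\frac s\beta\Big\rceil,\quad T=\Big\lceil\frac{4\Delta}{\delta G}\Big\rceil=\Big\lceil\frac{\Delta\sqrt C}{8\delta\eta^{3/2}}\Big\rceil .
\end{equation}
Since $\lambda\le\delta s/(256mD)$, $\lambda\le CD$ and $1/Q\le\beta/s$, we have
\begin{equation}\label{parineq}
\frac{2\beta mD}{QG}\le\frac{64\lambda mD}{s}\le\frac\delta4,\qquad
\frac{2m}{Q}\le\frac{8m\lambda D}{s}\le\frac\delta{32}.
\end{equation}

The random walk lives on the grid $\Gamma=\{0,\beta,\dots,(Q-1)\beta\}^m$. This grid contains $0$ and has diameter at most $s\sqrt m=\delta\rho/4$. Let $b_0$ be uniform on $\Gamma$, and let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $\{-1,1\}^m$. Obtain $b_t$ by clipping each coordinate of $b_{t-1}+\beta\zeta_t$ to $[0,(Q-1)\beta]$. The transition matrix is symmetric, so every $b_t$ is uniform on $\Gamma$. A grid point is \emph{interior} if no coordinate equals $0$ or $(Q-1)\beta$.

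We also use a routine $\mathrm{Eig}(F,x)$. It returns a unit vector $v\in\T_x\M$ such that, with probability at least $1/2$ over fresh randomness,
\begin{equation}\label{eig}
\ip{\Hess F(x)v,v}\le\mu_F(x)+\lambda .
\end{equation}
An exact eigenvector will do. A cheaper choice is given in Subsection~\ref{sec-practical}.

\begin{algorithm}[ht]
\caption{RDRSOM with a random homotopy}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $x_0\in\M$, $\epsilon>0$, an integer $N$, and the parameters \eqref{par1}--\eqref{par2}
\STATE {\bf Initialization:} $y_0\gets x_0$, $\tau\gets0$
\IF{$\epsilon\le\eta$}
\STATE Draw $\tau$ uniformly from $[T]$ and, independently, the walk $(b_t)$
\STATE Define $F_t=f+\ip{b_t-b_\tau,\Phi}$, so that $F_\tau=f$
\FOR{$t=1,\dots,\tau$}
\STATE $v_t\gets\mathrm{Eig}(F_{t-1},y_{t-1})$
\STATE \emph{Probe:} take one cubic step for $F_t$ at $y_{t-1}$ in $\spn(\grad F_t(y_{t-1}),v_t)$
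\STATE \emph{Relax:} take RDRSOM steps for $F_t$ until $\|\grad F_t\|\le\eta$ or $N$ steps have been taken
\STATE Let $y_t$ be the resulting point
\ENDFOR
\ENDIF
\STATE \emph{Finish:} from $y_\tau$, take RDRSOM steps for $f$ until $\|\grad f\|<\epsilon$
\end{algorithmic}
\end{algorithm}

Every cubic step of Algorithm~\ref{alg} counts as one iteration. The algorithm's randomness is independent of $a$. The analysis uses the following assumption.

\begin{assumption}\label{ass}
The function $f_c$ is regular for every $c$ with $\|c-a\|\le\rho$.
\end{assumption}

This is an event depending on $a$. In the compact $C^3$ setting above, the constants can be chosen so that it holds whenever $a$ lies in a prescribed ball. It places no condition on the critical points of $f$.

The first lemma collects the one-step estimates. Part (ii) is the argument of \cite{TTXY}.

\begin{lemma}\label{step}
Let $F$ be regular, and let $x^+=\Retr_x(d)$ be a cubic step in $\V$. Write $q(u)=\ip{g,u}+\frac12\ip{Hu,u}+\frac\gamma6\|u\|^3$ and $g^+=\grad F(x^+)$.
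\begin{itemize}
\item[(i)] $F(x)-F(x^+)\ge-q(u)$ for all $u\in\V$. In particular, $F(x^+)\le F(x)$.
\item[(ii)] If $g\in\V$ and \eqref{SC} holds, then
\[
\|g^+\|\le\frac{3\gamma}2\|d\|^2,\qquad F(x)-F(x^+)\ge\frac{\|g^+\|^{3/2}}{23\sqrt C}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{R1} and $\gamma\ge M$, we have $F(x^+)\le F(x)+q(d)\le F(x)+q(u)$. This is (i). If $g\in\V$, optimality of $d$ gives
\begin{equation}\label{opt}
g+\Proj_\V(Hd)+\tfrac\gamma2\|d\|d=0 .
\end{equation}
With \eqref{SC} and \eqref{R2}, this yields $\|g^+\|\le\frac12(\gamma+2M)\|d\|^2\le\frac{3\gamma}2\|d\|^2$. Since $q(d)\le q(-d)$, we have $\ip{g,d}\le0$. Taking the inner product of \eqref{opt} with $d$ gives
\[
-q(d)=-\frac12\ip{g,d}+\frac\gamma{12}\|d\|^3\ge\frac{(2/3)^{3/2}}{12\sqrt\gamma}\|g^+\|^{3/2},
\]
and (ii) follows.
\end{proof}

We call $y$ \emph{good} for $F$ if
\[
\|\grad F(y)\|\le\eta\qquad\text{and}\qquad\mu_F(y)\ge\lambda .
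\]
The next lemma shows that RDRSOM started at a good point stays near one local minimizer, whatever subspaces it uses.

\begin{lemma}\label{local}
Let $F$ be regular and let $y$ be good for $F$. There is a local minimizer $x^*$ with $\mu_F(x^*)\ge\lambda/2$ such that every point $x$ obtained from $y$ by zero or more cubic steps satisfies $\mu_F(x)\ge\lambda/2$ and
\begin{equation}\label{PL}
0\le F(x)-F(x^*)\le\frac{\min\{\eta^2,\|\grad F(x)\|^2\}}{\lambda},\qquad
\dist(x,x^*)\le\frac{4\|\grad F(x)\|}\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Put $r=\lambda/(4C)=4\eta/\lambda$. Let $B$ be the closed ball of radius $2\kappa r$ about $y$, and let $S=\{x\in B:F(x)\le F(y)\}$. By \eqref{R3}, $\mu_F\ge\lambda/2$ on $B$. Hence, if a geodesic of length $\ell$ from $x$ to $x'$ lies in $B$, then
\begin{equation}\label{sconv}
F(x')\ge F(x)-\|\grad F(x)\|\,\ell+\lambda\ell^2/4 .
\end{equation}
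Apply this along minimizing geodesics from $y$. It shows that $F\ge F(y)-\eta^2/\lambda$ on $B$, and that $S$ lies within distance $r$ of $y$. So a minimizer $x^*$ of $F$ over the compact set $B$ is an interior point of $B$, and hence a local minimizer.

For $x\in S$, a minimizing geodesic from $x$ to $x^*$ has length at most $2r$. Each of its points is within $r$ of an endpoint, so it lies in $B$. Now \eqref{sconv} with $x'=x^*$, together with $F(x^*)\le F(x)\le F(y)$, gives \eqref{PL} on $S$.

It remains to show that a cubic step $d$ from $x\in S$ stays in $S$. Suppose that $\|d\|>r$, and put $h(t)=q(td/\|d\|)$. On $[0,\infty)$ we have $h''\ge\lambda/2$, and $h$ is minimized at $\|d\|$. Thus $h'(r)\le0$ and $0=h(0)\ge h(r)+\lambda r^2/4$. The point $x'=\Retr_x(rd/\|d\|)$ is within $r+\kappa r$ of $y$, so it lies in $B$. By \eqref{R1},
\[
F(x')\le F(x)+h(r)\le F(y)-\lambda r^2/4=F(y)-4\eta^2/\lambda .
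\]
This contradicts the lower bound for $F$ on $B$. Therefore $\|d\|\le r$ and $x^+\in B$. By Lemma~\ref{step}(i), $x^+\in S$.
\end{proof}

We now show that $y_\tau$ is usually good. Call $N$ \emph{adequate} if any $N$ consecutive RDRSOM steps for a regular function decrease it by at least $G$, whenever all $N+1$ iterates have gradient norm above $\eta$.

The objectives in Algorithm~\ref{alg} depend on the future value $b_\tau$. We first study a process without this dependence. For a fixed $c\in\R^m$, the \emph{forward process} runs the same loop from $y_0=x_0$ for $t=1,\dots,T+1$, with
\[
F_t=f_{c+b_t}.
\]
Let $\mathcal F_t$ be generated by $b_0,\zeta_1,\dots,\zeta_t$ and the randomness of the first $t$ calls to Eig. Then $y_t$ is $\mathcal F_t$-measurable. Let $P_t\ge0$ and $X_t\ge0$ be the decreases of $F_t$ in the probe and in the relaxation of round $t$. Define the events
\[
U_t=\{\|\grad F_t(y_t)\|>\eta\},\qquad
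W_t=\{\mu_{F_t}(y_t)<\lambda,\ y_t\text{ is exposed},\ b_t\text{ is interior}\}.
\]
We call $c$ \emph{admissible} if $f_{c+b}$ is regular for every $b\in\Gamma$.

\begin{lemma}\label{probe}
If $c$ is admissible, the forward process satisfies $\E P_{t+1}\ge G\,\PP(W_t)$ for $t\in[T]$.
\end{lemma}

\begin{proof}
Condition on $\mathcal F_t$ and suppose that $W_t$ holds. By \eqref{eig}, with probability at least $1/2$ the vector $v=v_{t+1}$ satisfies $\ip{\Hess F_t(y_t)v,v}\le2\lambda$. Condition also on such a $v$. The vector $\zeta=\zeta_{t+1}$ is still uniform. Since $b_t$ is interior, $F_{t+1}=F_t+\beta\ip{\zeta,\Phi}$.

The curvature $K=\ip{\Hess F_{t+1}(y_t)v,v}$ is affine in $\zeta$, so $\E K\le2\lambda$. The slope is
\[
\ip{\grad F_{t+1}(y_t),v}=\alpha+\beta Z,\qquad Z=\ip{\zeta,\mathrm D\Phi(y_t)[v]},
\]
where $\alpha$ does not depend on $\zeta$. Since $y_t$ is exposed, $\E Z^2\ge1$. A sum with independent random signs satisfies $\E Z^4\le3(\E Z^2)^2$. H\"older's inequality then gives
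\[
\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge1/\sqrt3 .
\]
By symmetry of $Z$, we get $\E|\alpha+\beta Z|\ge\beta\,\E|Z|\ge\beta/\sqrt3$.

Apply Lemma~\ref{step}(i) with $u=\pm(\lambda/C)v$, choosing the sign opposite to the slope. The conditional expectation of $P_{t+1}$ is at least
\[
\frac\lambda C\cdot\frac\beta{\sqrt3}-\frac{\lambda^2}{2C^2}\cdot2\lambda-\frac C6\cdot\frac{\lambda^3}{C^3}
=\Big(\frac4{\sqrt3}-\frac76\Big)\frac{\lambda^3}{C^2}\ge2G .
\]
In all other cases $P_{t+1}\ge0$. Taking expectations proves the lemma.
\end{proof}

\begin{lemma}\label{budget}
If $c$ is admissible and $N$ is adequate, the forward process satisfies
\[
\frac1T\sum_{t=1}^T\PP\big(y_t\text{ is exposed and is not good for }F_t\big)\le\frac{3\delta}4 .
\]
\end{lemma}

\begin{proof}
Since $P_t+X_t=F_t(y_{t-1})-F_t(y_t)$, telescoping gives
\begin{equation}\label{tele}
\sum_{t=1}^{T+1}(P_t+X_t)=\big[F_{T+1}(x_0)-F_{T+1}(y_{T+1})\big]+\ip{b_0-b_{T+1},\Phi(x_0)}+\sum_{t=1}^{T+1}\ip{b_t-b_{t-1},\Phi(y_{t-1})}.
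\end{equation}
The bracket is at most $\Delta$. The next term has mean zero, because $b_0$ and $b_{T+1}$ have the same law.

Consider the last sum. Given $\mathcal F_{t-1}$, a coordinate of $b_t-b_{t-1}$ has mean zero unless that coordinate of $b_{t-1}$ is an endpoint of its range. At an endpoint the mean is $\pm\beta/2$. Each coordinate is at an endpoint with probability $2/Q$, and $y_{t-1}$ is $\mathcal F_{t-1}$-measurable. Hence
\[
\E\ip{b_t-b_{t-1},\Phi(y_{t-1})}\le m\cdot\frac2Q\cdot\frac\beta2\cdot D=\frac{\beta mD}Q .
\]

On $U_t$, the relaxation took $N$ steps and all its iterates had gradient norm above $\eta$. Thus $\E X_t\ge G\,\PP(U_t)$. Take expectations in \eqref{tele}, use Lemma~\ref{probe}, and divide by $TG$. With \eqref{par2} and \eqref{parineq}, we obtain
\[
\frac1T\sum_{t=1}^T\big(\PP(U_t)+\PP(W_t)\big)\le\frac\Delta{TG}+\frac{2\beta mD}{QG}\le\frac\delta2 .
\]
If $y_t$ is exposed and not good, then $U_t$ holds, or $W_t$ holds, or $b_t$ is not interior. The last event has probability at most $2m/Q\le\delta/32$.
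\end{proof}

The next lemma transfers this estimate to Algorithm~\ref{alg}. It is the only place where the randomness of $a$ is used.

\begin{lemma}\label{transfer}
Let $a$ be $\rho$-diffuse, let $\epsilon\le\eta$, and let $N$ be adequate. In Algorithm~\ref{alg},
\[
\PP\big(\text{Assumption~\ref{ass} holds, $y_\tau$ is exposed, and $y_\tau$ is not good for $f$}\big)\le\delta .
\]
\end{lemma}

\begin{proof}
Let $\omega$ collect $\tau$, the walk and the randomness of Eig. For each $\omega$, let $A_\omega$ be the set of admissible $c$ for which the forward process at time $\tau$ is at an exposed point that is not good for $f_{c+b_\tau}$. The time $\tau$ is uniform and independent of the rest of $\omega$. So Lemma~\ref{budget} gives $\PP_\omega(c\in A_\omega)\le3\delta/4$ for every fixed $c$.

The objectives in Algorithm~\ref{alg} are $f_{a-b_\tau+b_t}$. For each $a$ and $\omega$, its iterates up to time $\tau$ are therefore those of the forward process with $c=a-b_\tau$. Under Assumption~\ref{ass} this $c$ is admissible, because $\Gamma$ has diameter at most $\rho$. Hence the event in the lemma implies $a-b_\tau\in A_\omega$.

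Fix $\omega$. Since $a$ is independent of $\omega$ and $\|b_\tau\|\le\delta\rho/4$, inequality \eqref{diffuse} gives
\[
\PP_a(a-b_\tau\in A_\omega)\le\PP_a(a\in A_\omega)+\delta/4 .
\]
Average over $\omega$. By Fubini's theorem, the first term on the right averages to at most $3\delta/4$.
\end{proof}

We can now prove the main theorem. Its exposure hypothesis is automatic in the two basic models.

\begin{theorem}\label{main}
Let $a$ be $\rho$-diffuse with $\rho\ge0$, and let $N=736$. Suppose that the rule for the relaxation and finishing steps ensures \eqref{SC} for regular objectives.
\begin{itemize}
\item[(i)] If $\epsilon>\eta$ and $f$ is regular, Algorithm~\ref{alg} stops within $1+23\Delta\sqrt C\epsilon^{-3/2}$ iterations.
\item[(ii)] If $\epsilon\le\eta$, then outside an event of probability at most $\delta$ the following is true. If Assumption~\ref{ass} holds and $y_\tau$ is exposed, Algorithm~\ref{alg} stops within
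\begin{equation}\label{bound1}
737\Big\lceil\frac{\Delta\sqrt C}{8\delta\,\eta^{3/2}}\Big\rceil+\Big\lceil\log_2\log_2\frac{4\eta}\epsilon\Big\rceil
\end{equation}
iterations. Its output is within distance $4\epsilon/\lambda$ of a local minimizer $x^*$ of $f$ with $\Hess f(x^*)\succeq\frac\lambda2I$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (i), Lemma~\ref{step}(ii) shows that every step except the last decreases $f$ by at least $\epsilon^{3/2}/(23\sqrt C)$. This gives the stated bound.

In case (ii), the same lemma shows that a step ending with gradient norm above $\eta$ decreases a regular objective by at least $\eta^{3/2}/(23\sqrt C)=G/736$. So $N$ is adequate. The loop uses at most $737T$ iterations. By Lemma~\ref{transfer}, we may assume that $y_\tau$ is good for $f$.

Let $g_0,g_1,\dots$ be the gradients in the finishing phase. By Lemma~\ref{local}, all Hessians in this phase are at least $\frac\lambda2I$. Taking the inner product of \eqref{opt} with $d_k$ gives $\|d_k\|\le2\|g_k\|/\lambda$. Lemma~\ref{step}(ii) then gives $\|g_{k+1}\|\le6C\|g_k\|^2/\lambda^2$.

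The numbers $e_k=6C\|g_k\|/\lambda^2$ thus satisfy $e_{k+1}\le e_k^2$ and $e_0\le3/8$. It follows that $\|g_k\|\le\eta(3/8)^{2^k-1}$, which is below $\epsilon$ once $2^k\ge\log_2(4\eta/\epsilon)$. This proves \eqref{bound1}. The last assertion follows from Lemma~\ref{local}.
\end{proof}

\begin{remark}\label{lower}
A power of $1/\rho$ is unavoidable. It follows from \cite[Theorem~3.1]{Wu} that, for functions on $\R^n$ with initial gap at most $1$ and $1$-Lipschitz Hessian, any randomized second order algorithm needs $\Omega(\theta^{-3/2})$ queries to reach gradient norm $\theta$ with probability $2/3$. This holds already for $n=\Theta(\log(1/\theta))$.

Given such an $f_0$, take $\Phi=(\cos x_i,\sin x_i)_i$ and sample $a\sim N(0,\rho^2I_{2n})$, with $\rho=\theta/(11\sqrt n)$. With probability at least $0.98$ we have $\|a\|\le10\rho\sqrt n$. In that case a $\rho$-stationary point of $f_a$ is $\theta$-stationary for $f_0$. Hence success probability $3/4$ in the smoothed model requires $\Omega(\rho^{-3/2}\log^{-3/4}(1/\rho))$ queries when $\epsilon\le\rho$.
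\end{remark}

\subsection{Practical version}\label{sec-practical}
We now drop \eqref{SC}. The relaxation and finishing steps may use any subspace containing the current gradient. In particular they may use the plane from \cite{TTXY}, spanned by the gradient and the tangent projection of the previous displacement. Every subproblem of Algorithm~\ref{alg} then has dimension at most two and needs at most two Hessian-vector products.

In this subsection, regularity also includes the bound $\|\Hess F\|\le L$. Enlarging $L$ if necessary, we assume $L\ge\lambda$. Take $u=-tg/\|g\|$ with $t=\min\{\|g\|/L,\sqrt{\|g\|/C}\}$ in Lemma~\ref{step}(i). Every RDRSOM step then satisfies
\begin{equation}\label{cauchy}
F(x)-F(x^+)\ge t\|g\|\Big(1-\frac12-\frac16\Big)=\frac13\min\Big\{\frac{\|g\|^2}L,\frac{\|g\|^{3/2}}{\sqrt C}\Big\}.
\end{equation}
The first term attains the minimum when $\|g\|\le L^2/C$.

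For Eig we use the Lanczos method with a uniformly random unit starting vector. Kuczy\'nski and Wo\'zniakowski \cite{KW} show that, for a positive definite $n\times n$ matrix, $j$ steps estimate the largest eigenvalue with relative error above $\theta$ with probability at most $1.648\sqrt n\,e^{-\sqrt\theta(2j-1)}$. Apply this to $2LI-\Hess F(x)$ with $\theta=\lambda/(3L)$. It gives \eqref{eig} with $\cO(\sqrt{L/\lambda}\log(2n))$ Hessian-vector products.

\begin{theorem}\label{practical}
Let $a$ be $\rho$-diffuse with $\rho\ge0$, and let the subspaces contain the current gradient. Condition \eqref{SC} is not required.
\begin{itemize}
\item[(i)] If $\epsilon>\eta$ and $f$ is regular, Algorithm~\ref{alg} stops within $3\Delta\max\{L\epsilon^{-2},\sqrt C\epsilon^{-3/2}\}$ iterations.
\item[(ii)] If $\epsilon\le\eta$ and $N=\lceil384L/\lambda\rceil$, then Theorem~\ref{main}(ii) holds with \eqref{bound1} replaced by
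\begin{equation}\label{bound2}
(N+1)T+1+\frac{3L}\lambda\log\frac{3L\eta^2}{\lambda\epsilon^2}
=\cO\Big(\frac{\Delta L}{\delta\eta^2}+\frac L\lambda\log\frac{3L\eta^2}{\lambda\epsilon^2}\Big).
\end{equation}
\end{itemize}
With two-dimensional subspaces, the total number of gradients and Hessian-vector products, including those in Eig, is at most $\cO(\log(2n))$ times these bounds, plus one.
\end{theorem}

\begin{proof}
Part (i) follows by summing \eqref{cauchy}. For (ii), note that $\eta\le L^2/C$. By \eqref{cauchy}, a step starting with gradient norm above $\eta$ gains at least $\eta^2/(3L)=G\lambda/(384L)$. So $N$ is adequate, and by Lemma~\ref{transfer} we may assume that $y_\tau$ is good for $f$. The loop uses at most $(N+1)T$ iterations.

Let $\Delta_k$ be the gap to $f(x^*)$ after $k$ finishing steps, and let $g_k$ be the gradient there. By \eqref{PL},
\[
0\le\Delta_k\le\frac{\eta^2}\lambda=\frac{\lambda^3}{256C^2}.
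\]
If $\|g_k\|>L^2/C$, then \eqref{cauchy} would give a decrease above $L^3/(3C^2)$, which is impossible. Hence \eqref{cauchy} and \eqref{PL} give
\[
\Delta_k-\Delta_{k+1}\ge\frac{\|g_k\|^2}{3L}\ge\frac\lambda{3L}\Delta_k .
\]
Therefore $\|g_k\|^2\le3L\Delta_k\le(3L\eta^2/\lambda)e^{-k\lambda/(3L)}$. This proves the iteration bound. The order estimate in \eqref{bound2} uses $\lambda=4\sqrt{C\eta}$.

Finally, Eig is called at most $T$ times, and each call costs $\cO(N\log(2n))$ products.
\end{proof}

\begin{remark}\label{density}
Condition \eqref{diffuse} was used only to ensure that shifts of length at most $\delta\rho/4$ change probabilities by at most $\delta/4$. Translation is continuous in $L^1$, so every law with a density has this property for some $\rho>0$ depending on $\delta$. Both theorems hold with that $\rho$.
\end{remark}

\subsection{The noiseless case}
For $\rho=0$, Algorithm~\ref{alg} is the original RDRSOM. Its exponents can still be lowered when $\M$ is compact and $f$ has more derivatives than $\M$ has dimensions. Unlike the results above, this comes with no polynomial control of the dependence on $n$. Algorithms designed specifically for fixed dimension are studied in \cite{ZSS}; here we consider only the unmodified method.

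We use a special case of Yomdin's quantitative Sard theorem \cite{Yomdin,YC}. Let $k\ge2$, and let $h$ be $C^k$ on the closed unit ball of $\R^n$ with $\|\mathrm D^kh\|\le1$. For $0<\theta\le1$, the set $\{h(z):\|\nabla h(z)\|\le\theta\}$ can be covered by $c(n,k)\theta^{-n/(k-1)}$ intervals of length $\theta^{k/(k-1)}$.

\begin{proposition}\label{sard}
Let $\M$ be compact, and let $f\in C^k(\M)$ be regular, with $k\ge3$. RDRSOM stops within $\cO(\epsilon^{-1/2-(n-1)/(k-1)})$ iterations under \eqref{SC}, and within $\cO(\epsilon^{-1-(n-1)/(k-1)})$ iterations without it. The constants depend only on $\M$, $k$, $C$ and a bound on $\|f\|_{C^k}$.
\end{proposition}

\begin{proof}
Put $p=3/2$ in the first case and $p=2$ in the second. Using a finite atlas, cover the set $\{f(x):\|\grad f(x)\|\le\theta\}$ by $\cO(\theta^{-n/(k-1)})$ intervals of length $\theta^{k/(k-1)}$.

Consider the iterates with gradient norm in $(\theta/2,\theta]$, where $\theta\le1$. By monotonicity and Lemma~\ref{step}(ii) or \eqref{cauchy}, their values are $\Omega(\theta^p)$ apart. Since $k/(k-1)\le p$, each interval contains $\cO(\theta^{k/(k-1)-p})$ of these values. So there are $\cO(\theta^{1-p-(n-1)/(k-1)})$ such iterates.

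Sum over $\theta=1,\frac12,\frac14,\dots$ with $\theta\ge\epsilon$. The same decrease estimates bound the number of iterates with gradient norm above $1$ by a constant.
\end{proof}

The two exponents are below $3/2$ when $k>n$ and $k>2n-1$, respectively.

\section{Sensor network localization with noisy measurements}\label{sec3}
Suppose that every sensor in \eqref{SNL} is joined to an anchor. The feasible manifold is then compact. We work on the component containing the initial point, with the exponential map as retraction.

Let $\varphi(R)=(\|R_i-R_j\|^2)_{(i,j)\in\mathcal N}$. For $\theta>0$, call a configuration $R$ \emph{$\theta$-rigid} if
\[
4\sum_{(i,j)\in\mathcal N}\ip{R_i-R_j,V_i-V_j}^2\ge\theta^2\|V\|^2\qquad\text{for all }V\in\T_R\M .
\]
This is a quantitative form of infinitesimal rigidity.

\begin{proposition}
In each of the following models, choose the regularity constants so that Assumption~\ref{ass} holds with probability at least $1-\delta$. Run Algorithm~\ref{alg} as in Theorem~\ref{practical}(ii), with two-dimensional subspaces.
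\begin{itemize}
\item[(i)] Suppose that the measurement vector $z$ is $\sigma$-diffuse. Take $\Phi=\varphi/\theta$ and $\rho=\theta\sigma$. With probability at least $1-2\delta$, either $y_\tau$ is not $\theta$-rigid, or the algorithm reaches an $\epsilon$-stationary point of \eqref{SNL} within the bound \eqref{bound2}.
\item[(ii)] Fix $z$, and suppose that the objective also contains a term $\frac w2\|R-\widehat R\|^2$, where $w>0$ and the rough position estimate $\widehat R$ is $\sigma$-diffuse. Take $\Phi(R)=R$ and $\rho=w\sigma$. For every graph $\mathcal N$, the bound \eqref{bound2} holds with probability at least $1-2\delta$.
\end{itemize}
\end{proposition}

\begin{proof}
The objectives are polynomials on a compact manifold. Their $C^3$ norms are bounded when the data are bounded, so suitable constants exist.

In (i), discard the constant $\frac12\|z\|^2$. The objective is then a deterministic function plus $\ip{a,\Phi}$, where $a=-\theta z$ is $\theta\sigma$-diffuse. Since
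\[
\mathrm D\varphi(R)[V]_{ij}=2\ip{R_i-R_j,V_i-V_j},
\]
the exposed points are exactly the $\theta$-rigid configurations.

In (ii), discard $\frac w2\|\widehat R\|^2$. The random term is $\ip{a,R}$, where $a=-w\widehat R$ is $w\sigma$-diffuse, and every point is exposed. Both claims now follow from Theorem~\ref{practical}.
\end{proof}

By Remark~\ref{density}, part (i) also applies to the multiplicative Gaussian noise used in the experiments of \cite{TTXY}, with $\sigma$ depending on $\delta$.

\section{Conclusion}\label{sec4}
For randomly perturbed objectives, a random homotopy replaces the $\epsilon^{-3/2}$ dependence of RDRSOM by $\log\log(1/\epsilon)$. With two-dimensional subspaces and no subspace condition, the dependence is $\log(1/\epsilon)$. The remaining cost is polynomial in the dimension and the inverse noise level. These are smoothed guarantees, and the lower bounds of \cite{CDHS,Wu} rule out worst-case versions of them.

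The threshold $\eta$ is small, the constants have not been optimized, and we make no claim about numerical performance. For second order methods, the optimal exponent of $1/\rho$ lies between $3/2$ and $3$ by Remark~\ref{lower} and Theorem~\ref{main}. We have not determined it.

\end{document}
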